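\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sn}{S_n^{\phi}}
\begin{document}

\title{\textbf{Chi-square tail probabilities of empirical phi-divergence test statistics under finite moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balakrishnan, Mart\'{\i}n and Pardo showed that their empirical $\phi$-divergence statistic for a simple null hypothesis converges in law to a chi-square distribution. We strengthen this to convergence of the ratio of tail probabilities, and find that the range of validity depends on $\phi$. Under their regularity conditions, every smooth $\phi$ gives a vanishing relative error at thresholds up to $c\log n$ for each $c<1$, and the bound on $c$ cannot be raised. In over-identified models with a light-tailed Jacobian, a third moment guarantees a polynomial range if and only if $\phi(u)\le\phi''(1)|u-1|$. Apart from one borderline case, all thresholds $o(n^{1/3})$ are then allowed. The negative exponential disparity qualifies, and no power divergence does. In just-identified models with $q>2$ moments we determine the range for every power divergence. It is $O(n^{1-2/q})$ for the empirical likelihood ratio and an explicit multiple of $\log n$ for all the others.
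\end{abstract}

\section{Introduction}\label{s1}

Empirical likelihood (EL), due to Owen (1988, 1990), gives tests with chi-square limits without a parametric model for the data. Qin and Lawless (1994) extended it to general estimating equations, and Baggerly (1998) and Broniatowski and Keziou (2012) replaced the likelihood by other divergences. Balakrishnan, Mart\'{\i}n and Pardo (2015) proposed to measure the divergence between the EL weights fitted with and without the null hypothesis. We study how far into the tail the chi-square limit of their statistic can be used.

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X$, and let $g(X,\theta)\in\R^r$ be an estimating function for $\theta\in\Theta\subset\R^p$, with $r\ge p$. All probabilities are computed under $H_0:\theta=\theta_0$, where $\theta_0$ is interior to $\Theta$ and $E g(X,\theta_0)=0$. Put
\[
\ell(\theta)=\sup_t\sum_{i=1}^n\log\{1+t^Tg(X_i,\theta)\},\qquad
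p_i(\theta)=\frac{1}{n\{1+t(\theta)^Tg(X_i,\theta)\}},
\]
where $t(\theta)$ attains the supremum. The EL estimator $\hat\theta$ minimizes $\ell$, and the empirical $\phi$-divergence test statistic is
\[
\Sn=\frac{2n}{\phi''(1)}\sum_{i=1}^n p_i(\theta_0)\,\phi\Big(\frac{p_i(\hat\theta)}{p_i(\theta_0)}\Big).
\]
The main theorem of Balakrishnan et al.\ (2015) states that $\Sn$ converges in law to $\chi^2_p$.

Convergence in law does not justify significance levels that decrease with $n$, as in multiple testing, and it does not distinguish one $\phi$ from another. Write $H_d(x)=P(\chi^2_d\ge x)$ for $x\in\R$. We call a sequence $x_n$ a \emph{zone} for $\Sn$ if
\[
\sup_{0\le x\le x_n}\Big|\frac{P(\Sn>x)}{H_p(x)}-1\Big|\longrightarrow0 .
\]
The ratio of the actual to the nominal level then tends to one for all levels down to $H_p(x_n)$. Any zone with $x_n\to\infty$ implies convergence in law.

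Earlier refinements for EL are mostly of two other kinds. Edgeworth expansions (DiCiccio et al., 1991; Chen and Cui, 2007) control the absolute error, under Cram\'er's condition and many moments. Large and moderate deviation principles (Kitamura, 2001; Otsu, 2011) describe logarithms of probabilities. Camponovo and Otsu (2018) study relative errors for a different statistic, built from a saddlepoint approximation.

Zones under finite moments are known for simpler statistics. For ordinary sums they are logarithmic (Michel, 1976). For the square of Student's statistic, a third moment gives every zone $o(n^{1/3})$; see Shao (1999), Jing et al.\ (2003) and, for Studentized nonlinear statistics, Shao and Zhou (2016). Liu and Shao (2013) obtained the same zones for Hotelling's statistic under $3+\delta$ moments, and Jing et al.\ (2026) and Liu et al.\ (2026) recently treated the third moment. We know of no such result for $\Sn$. The difficulty is that a single large observation can receive an unbounded weight $np_i$, and when $r>p$ its weights in the two fits can be very different.

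Our results are the following.
\begin{enumerate}
\item Under the model assumptions of Balakrishnan et al.\ (2015), $c\log n$ is a zone for every $c<1$ (Theorem \ref{thA}).
\item Let $r>p$, and suppose that the derivatives of $g$ have an exponential moment, while $g$ need only have a third moment. Then polynomial zones are guaranteed exactly when $\phi(u)\le\phi''(1)|u-1|$. Except in one borderline case, they include every $x_n=o(n^{1/3})$ (Theorems \ref{thB} and \ref{thD}).
\item Let $r=p$. Then some finite moment guarantees a polynomial zone exactly when $\phi(0+)\le\phi''(1)$ and $\phi(u)=O(u\log u)$ at infinity (Theorems \ref{thC} and \ref{thD}).
\end{enumerate}

Section \ref{s2} specifies the statistics and the assumptions. Section \ref{s3} contains two lemmas on bounded vectors. The zones are established in Section \ref{s4}, and the converse results in Section \ref{s5}. Section \ref{s6} lists what remains open.

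\section{The family of statistics and regularity conditions}\label{s2}

We normalize $\phi''(1)=1$, and let $\Phi$ be the class of convex functions $\phi:(0,\infty)\to[0,\infty)$ with
\[
\phi(u)=\tfrac12(u-1)^2+O(|u-1|^3),\qquad u\to1 .
\]
The cubic remainder is our only addition to the class used by Balakrishnan et al.\ (2015), and all their examples have it. Three constants, possibly infinite, govern the tails:
\[
a=\lim_{u\downarrow0}\phi(u),\qquad b=\lim_{u\to\infty}\frac{\phi(u)}{u},\qquad
\gamma=\limsup_{u\to\infty}\frac{\phi(u)}{u\log u}.
\]
By convexity,
\begin{equation}\label{conv}
\phi(u)\le a(1-u)\quad(u<1),\qquad \phi(u)\le b(u-1)\quad(u>1).
\end{equation}
Thus $\phi(u)\le|u-1|$ for all $u$ if and only if $\max(a,b)\le1$. Table \ref{t1} gives examples. The power divergences are $\phi_\lambda(u)=\{u^{\lambda+1}-u-\lambda(u-1)\}/\{\lambda(\lambda+1)\}$, extended by continuity to $\lambda=0,-1$. In particular, $\phi_0(u)=u\log u-u+1$.

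\begin{table}[htbp]\centering
\begin{tabular}{lccc}\hline
Divergence & $a$ & $b$ & $\gamma$\\\hline
$\phi_\lambda$, $\lambda\le-1$ & $\infty$ & $1/|\lambda|$ & $0$\\
$\phi_\lambda$, $-1<\lambda<0$ & $1/(1+\lambda)$ & $1/|\lambda|$ & $0$\\
$\phi_0$ & $1$ & $\infty$ & $1$\\
$\phi_\lambda$, $\lambda>0$ & $1/(1+\lambda)$ & $\infty$ & $\infty$\\
Triangular, $(u-1)^2/(u+1)$ & $1$ & $1$ & $0$\\
Negative exponential (Lindsay, 1994), $e^{1-u}+u-2$ & $e-2$ & $1$ & $0$\\\hline
\end{tabular}
\caption{The constants $a$, $b$ and $\gamma$ for some divergences.}\label{t1}
\end{table}

Let $G(X,\theta)=\partial g(X,\theta)/\partial\theta^T$. Conditions ii)--v) below refer to a fixed neighbourhood of $\theta_0$, on which $g$ is taken to be twice continuously differentiable in $\theta$.
\begin{enumerate}
\item[i)] $S_{11}=E[g(X,\theta_0)g(X,\theta_0)^T]$ is positive definite, and $\Gamma=E\,G(X,\theta_0)$ has rank $p$.
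\item[ii)] $\|g\|^3$ has an integrable envelope.
\item[iii)] $\|G\|$ has an integrable envelope.
\item[iv)] $\|\partial G/\partial\theta\|$ has an integrable envelope.
\item[v)] $\|G\|+\|\partial G/\partial\theta\|\le M(X)$, where $Ee^{cM(X)}<\infty$ for some $c>0$.
\end{enumerate}
Conditions i)--iv) are those of Balakrishnan et al.\ (2015). Condition v) is needed only in Theorem \ref{thB}. It holds whenever the Jacobian is non-random, as in their examples.

These conditions are local. Accordingly, as in Lemma 1 of Qin and Lawless (1994), $\hat\theta$ is any measurable minimizer of $\ell$ over $\|\theta-\theta_0\|\le n^{-1/3}$. A minimizer exists because $\ell$ is lower semicontinuous. For the global minimizer, see Remark \ref{glob}. When $r=p$ we take $p_i(\hat\theta)=1/n$, as usual, so that $S_n^{\phi_0}$ is the EL ratio statistic. If the weights do not exist, we set $\Sn=\infty$.

Below, $C$ and $c$ denote positive constants that do not depend on $n$ or $x$ and may change from line to line. In an expression $c\log n$, however, $c$ is fixed. Matrices carry the operator norm. We use the elementary facts
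\begin{equation}\label{H}
H_d(x)\asymp(1+x)^{d/2-1}e^{-x/2}\quad(x\ge0),\qquad
H_d(x-s)\le C_\nu e^{\nu s}H_d(x)\quad(s\ge0,\ \nu>\tfrac12),
\end{equation}
and that $H_d(x+s)/H_d(x)\to1$ as $s\to0$, uniformly in $x$.

\section{Tail probabilities for bounded vectors}\label{s3}

Let $y=y_n\to\infty$. For each $n$, let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ copies of a vector $\zeta\in\R^d$, where $m$ and the law of $\zeta$ depend on $n$. Assume
\begin{equation}\label{A}
y\|\zeta\|\le\tfrac1{100},\qquad ym\|E\zeta\|\to0,\qquad mE\zeta\zeta^T\to I,\qquad ymE\|\zeta\|^3\to0 .
\end{equation}
By Lyapunov's inequality, $y^2/m\to0$. Define
\begin{gather*}
W=\sum\zeta_i,\qquad R=y^2\Big\|\sum\zeta_i\zeta_i^T-I\Big\|+\sum\|y\zeta_i\|^3,\\
f(t)=\sum\log(1+t^T\zeta_i),\qquad Q=2\max_{\|t\|\le10y}f(t).
\end{gather*}
For $\|t\|\le10y$, differentiation and Taylor's formula give
\begin{equation}\label{quad}
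\|\nabla^2f(t)+I\|\le CR/y^2,\qquad \big|2f(t)-2t^TW+\|t\|^2\big|\le CR .
\end{equation}

The proof of the first lemma treats $e^{f(t)}$ as a likelihood ratio, as in the dual likelihood of Mykland (1995). It locates the maximizer by integrating over approximate zeros of the score, in the spirit of Skovgaard (1990).

\begin{lemma}\label{L1}
Assume (\ref{A}).
\begin{enumerate}
\item[(a)] For some $\varepsilon_n\to0$, the event $\cH=\{\|W\|\le2y,\ R\le\varepsilon_ny^2\}$ satisfies $P(\cH^c)=O(e^{-1.8y^2})$.
\item[(b)] $P(Q\ge x)\sim H_d(x)$, uniformly in $x\le3y^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\|s\|\le2y$ we have $Ee^{s^TW}=\exp\{\|s\|^2/2+o(y^2)\}$. Chernoff's bound over a finite net of directions gives $P(\|W\|>2y)=O(e^{-1.9y^2})$. Let $\psi(\zeta)$ range over $\|y\zeta\|^3$ and the entries of $y^2\zeta\zeta^T$, and put $N_\psi=\sum_i\{\psi(\zeta_i)-E\psi(\zeta)\}$. Then
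\begin{equation}\label{Rb}
R\le\sum_\psi|N_\psi|+mE\|y\zeta\|^3+y^2\|mE\zeta\zeta^T-I\|=\sum_\psi|N_\psi|+o(y^2).
\end{equation}
Since $|\psi|\le1$ and $mE\psi^2=o(y^2)$, we have $Ee^{\beta N_\psi}=e^{o(y^2)}$ for each fixed real $\beta$. Hence $P(R>\varepsilon y^2)=O(e^{-2y^2})$ for each $\varepsilon>0$. Now let $\varepsilon$ decrease slowly.

(b) On $\cH$, by (\ref{quad}), $f$ is maximized at an interior point $t^*$, and both $Q$ and $\|t^*\|^2$ equal $(1+o(1))\|W\|^2$. Lyapunov's central limit theorem therefore settles bounded $x$. It remains to treat sequences $x=z^2\to\infty$ with $x\le3y^2$.

Fix $T\in(0,1)$, and let $v_T$ be the volume of a ball of radius $T$. On $\cH$, the set of $s$ with $\|s\|\le10y$ and $\|\nabla f(s)\|\le T$ lies between two balls about $t^*$ with radii $(1+o(1))T$. Its points satisfy $Q-2T^2\le2f(s)\le Q$. If $Q\ge x$, it is contained in the shell $\mathcal S=\{z/2\le\|s\|\le3y\}$. Put
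\[
\mathcal I(x')=\int_{\mathcal S}P\{\|\nabla f(s)\|\le T,\ 2f(s)\ge x'\}\,ds .
\]
By Fubini's theorem and (a),
\[
(1+o(1))\mathcal I(x)-o(H_d(x))\le v_TP(Q\ge x)\le(1+o(1))\mathcal I(x-2T^2)+o(H_d(x)).
\]
We shall prove that, for $x'=x$ and $x'=x-2T^2$,
\begin{equation}\label{Ix}
\mathcal I(x')\sim(2\pi)^{d/2}P(\chi^2_d\le T^2)\,H_d(x').
\end{equation}
Letting $T\to0$ then proves (b). The two cases are treated identically, so take $x'=x$.

Let $P_s$ make the $\zeta_i$ i.i.d.\ with density $(1+s^T\zeta)/(1+s^TE\zeta)$ relative to their original law. By (\ref{A}), $dP_s/dP=(1+o(1))e^{f(s)}$ uniformly. With $\Psi(v)=e^{-v}1(v\ge0)$, the integrand of $\mathcal I(x)$ is
\begin{equation}\label{integrand}
(1+o(1))\,e^{-x/2}E_s[\Psi(f(s)-x/2);\ \|\nabla f(s)\|\le T].
\end{equation}
Write $s=\varrho u$ with $\|u\|=1$, and define $\omega>0$ by
\[
\omega^2/2=mE[(1+s^T\zeta)\log(1+s^T\zeta)-s^T\zeta].
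\]
The derivative of the right side in $\varrho$ is $mE[u^T\zeta\log(1+\varrho u^T\zeta)]=(1+o(1))\varrho$, uniformly for $\varrho\le3y$. Hence $\omega\sim\varrho$ and $ds=(1+o(1))\omega^{d-1}d\omega\,du$. Also $E_sf(s)=\omega^2/2+o(1)$.

Let $A=(f(s)-\omega^2/2)/\omega$ and $V=\nabla f(s)$. Under $P_s$, the pair $(A,V)$ has mean $o(1)$. After centring, it is a sum of $m$ i.i.d.\ vectors of size $O(1/y)$ whose third absolute moments add up to $o(1/y)$. Up to $o(1)$, its covariance matrix is that of $(u^TZ,Z)$ with $Z\sim N(0,I)$.

Now tilt $P_s$ by $e^{\beta_0A+\beta^TV}$, for fixed $\beta_0\in\R$ and $\beta\in\R^d$. The normalizing constant is $e^{\|\beta_0u+\beta\|^2/2}+o(1)$. Under the new law, $A$ has mean $\beta_0+\beta^Tu+o(1)$ and variance $1+o(1)$. By the Berry--Esseen theorem, its distribution function is within $o(1/y)$ of the normal one with the same mean and variance. Since $\Psi$ has bounded variation, $\omega=O(y)$ and $\omega\to\infty$, it follows that
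\begin{equation}\label{local}
\omega E_s[e^{\beta_0A+\beta^TV}\Psi(\omega(A-\tau))]
=e^{\|\beta_0u+\beta\|^2/2}\varphi(\tau-\beta_0-\beta^Tu)+o(1),
\end{equation}
uniformly in $\tau\in\R$ and $s\in\mathcal S$. Here $\varphi$ is the standard normal density. By the same argument, the left side stays bounded when $\Psi$ is replaced by $\sqrt\Psi$. As $\Psi(\omega v)\le e^{\pm v}\sqrt{\Psi(\omega v)}$ for $\omega\ge2$, the choices $\beta_0=\pm1$, $\beta=0$ give
\begin{equation}\label{dom}
\omega E_s\Psi(\omega(A-\tau))\le Ce^{-|\tau|}.
\end{equation}

In (\ref{integrand}) we have $\tau=(z^2-\omega^2)/(2\omega)$. Put $\omega=z+v$. Then $|\tau|\ge|v|/2$, and $\tau\to-v$ for fixed $v$. By (\ref{local}) with $\beta_0=0$, the Laplace transform of the measure $\omega E_s[\Psi(\omega(A-\tau));V\in\cdot\,]$ converges to that of $\varphi(v)N(-vu,I-uu^T)$. Thus, for $|v|\ne T$ and with $\chi^2_0=0$,
\[
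\omega E_s[\Psi(\omega(A-\tau));\ \|V\|\le T]\to\varphi(v)P(v^2+\chi^2_{d-1}\le T^2).
\]
Dominated convergence applies, by (\ref{dom}) and $(\omega/z)^{d-2}\le C(1+|v|)^d$. It gives $\mathcal I(x)\sim s_dz^{d-2}e^{-x/2}P(\chi^2_d\le T^2)$, where $s_d$ is the area of the unit sphere ($s_1=2$). Since $H_d(x)\sim(2\pi)^{-d/2}s_dz^{d-2}e^{-x/2}$, this is (\ref{Ix}).
\end{proof}

The next lemma shows that Taylor remainders do not affect these tails. For a subspace $L$, let $\Pi_L$ be the orthogonal projection on $L$.

\begin{lemma}\label{L2}
Assume (\ref{A}), and let $C\ge0$ and $0\le\epsilon_n\to0$. The following hold uniformly in $x\le2y^2$.
\begin{enumerate}
\item[(a)] If $\nu\ge3$ and $mE\|y\zeta\|^\nu\to0$, then $P(Q\pm C\sum\|y\zeta_i\|^\nu>x)\sim H_d(x)$.
\item[(b)] If $mE\|y\zeta\|^3+y^2\|mE\zeta\zeta^T-I\|\to0$, then, uniformly in the subspace $L\ne\{0\}$,
\[
P\{\|\Pi_LW\|^2\pm(CR+\epsilon_n)>x\}\sim H_{\dim L}(x).
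\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_L$ be the statistic $Q$ formed from the $\Pi_L\zeta_i$, and let $l=\dim L$. In (a), take $L=\R^d$, $\psi=\|y\zeta\|^\nu$ and $\Delta=C\sum\|y\zeta_i\|^\nu$. In (b), take the functions $\psi$ of (\ref{Rb}) and $\Delta=CR+\epsilon_n$. In both cases
\[
0\le\Delta\le C\sum_\psi|N_\psi|+o(1),\qquad|\psi|\le1,\qquad mE[\psi^2+\|y\zeta\|\,|\psi|]\to0 .
\]
Hence, for fixed real $\beta$, $Ee^{\beta N_\psi}\to1$, and (\ref{A}) remains true when the law of $\zeta$ is tilted by $e^{\beta\psi}$. Apply Lemma \ref{L1} under both laws, along arbitrary sequences of $L$ and $x\le3y^2$. This gives $E[e^{\beta N_\psi}\mid Q_L\ge x]\to1$ for every $\beta$. So $N_\psi\to0$ in conditional probability, with all conditional exponential moments bounded. Therefore $E[e^{2\Delta}\mid Q_L\ge x]\to1$, and
\[
P(\Delta>v,\ Q_L\ge x)\le o(1)\,H_l(x)/(e^{2v}-1),\qquad v>0,\ x\le3y^2 .
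\]
For fixed $\varepsilon>0$,
\begin{align*}
P(Q_L+\Delta>x)&\le P(Q_L\ge x-\varepsilon)+\sum_{j\ge1}P\{\Delta>j\varepsilon,\ Q_L\ge x-(j+1)\varepsilon\},\\
P(Q_L-\Delta>x)&\ge P(Q_L\ge x+2\varepsilon)-P(\Delta>\varepsilon,\ Q_L\ge x).
\end{align*}
By (\ref{H}), the terms involving $\Delta$ on the right total $o(H_l(x))$. Letting $\varepsilon\to0$ gives $P(Q_L\pm\Delta>x)\sim H_l(x)$, which proves (a). For (b), note that $|Q_L-\|\Pi_LW\|^2|\le CR$ on $\cH$ by (\ref{quad}), and that the constant in $\Delta$ was arbitrary.
\end{proof}

\section{Asymptotic null distribution in the tails}\label{s4}

\subsection{Expansions in the presence of large observations}

Multiplying $g$ by $S_{11}^{-1/2}$ leaves the weights unchanged, so we assume $S_{11}=I$. Suppose that $E\|g(X,\theta_0)\|^q<\infty$ for some $q>2$, and let $y\to\infty$ with
\[
\pi_n:=y^qn^{1-q/2}=O(1).
\]
As in the work on self-normalized sums cited in Section \ref{s1}, we separate the large observations from the rest. Put $\xi_i=g(X_i,\theta_0)/\sqrt n$ and
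\[
J=\{j:y\|\xi_j\|>1/100\},\qquad k=|J|,\qquad\Lambda=\sum_{j\in J}\log(e+10y\|\xi_j\|)\ge k .
\]
Let $B$ be the complement of $J$. From now on, $W$, $R$, $f$ and $Q$ are formed from the $\xi_i$ with $i\in B$.

By dominated convergence, $nE[\|y\xi_1\|^q;1\in J]=o(\pi_n)$. By independence, for each fixed $C$,
\begin{equation}\label{big}
E[e^{q\Lambda+Ck};\ k\ge1]\le\exp\big\{e^CnE[(e+10y\|\xi_1\|)^q;1\in J]\big\}-1=o(\pi_n).
\end{equation}

Condition on $J$ and $(\xi_j)_{j\in J}$, with $k\le y^2$. The remaining $m=n-k$ vectors are i.i.d.\ and satisfy (\ref{A}). Indeed, $E\xi_1=0$ gives $ym\|E\zeta\|\le CnE[\|y\xi_1\|;1\in J]\to0$, and the last two limits follow by dominated convergence, since $y/\sqrt n\to0$.

If also $y^2=o(n^{1-2/\nu})$, the hypothesis of Lemma \ref{L2}(a) holds. For $\nu\le q$ we have $mE\|y\zeta\|^\nu\le Cy^\nu n^{1-\nu/2}$, and for $\nu>q$ dominated convergence gives $mE\|y\zeta\|^\nu=o(\pi_n)$. If $y^2=o(n^{1/3})$, the hypothesis of Lemma \ref{L2}(b) holds, because
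\[
y^2\|mE\zeta\zeta^T-I\|\le CnE[\|y\xi_1\|^2;1\in J]+Cy^4/n\to0 .
\]
All this is true along every sequence $k\le y^2$, so the two lemmas apply conditionally, uniformly in such $k$. In particular, the event
\[
\cG=\{\Lambda\le y^2,\ \|W\|\le2y,\ R\le y^2/4\}
\]
satisfies $P(\cG^c)=O(e^{-y^2})=o(H_p(y^2))$.

Write $t_0=\sqrt n\,t(\theta_0)$, $u_i=t_0^T\xi_i$ and $w_i=1/(1+u_i)=np_i(\theta_0)$.

\begin{lemma}\label{L3}
On $\cG$, $t_0$ exists, $\|t_0\|\le10y$, $\ell(\theta_0)\le21y^2$, and
\begin{equation}\label{null}
t_0=W+\sum_Jw_j\xi_j+O(R/y),\qquad\sum_Jw_j=k+t_0^T(W-t_0)+O(R).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\|t\|=10y$ and all $1+t^T\xi_i>0$. Then
\[
\sum_{i=1}^n\frac{t^T\xi_i}{1+t^T\xi_i}\le k+t^TW-\frac{1}{1.1}\sum_B(t^T\xi_i)^2\le21y^2-\frac{75y^2}{1.1}<0 .
\]
So the strictly concave function $\sum_{i=1}^n\log(1+t^T\xi_i)$ decreases along rays beyond radius $10y$. It tends to $-\infty$ at the boundary of its domain, and hence has a maximizer with $\|t_0\|\le10y$. Then $\ell(\theta_0)\le t_0^TW+\Lambda\le21y^2$.

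Inserting $w_i=1-u_i+O(u_i^2)$, $i\in B$, in $\sum_{i=1}^nw_i\xi_i=0$ gives the first expansion. The second follows on multiplying by $t_0^T$, since $w_ju_j=1-w_j$.
\end{proof}

For the fit at $\hat\theta$, let $r>p$, $\rho=n^{1/6}$ and $y=o(\rho)$. For $\|h\|\le\rho$, put
\[
\xi_i(h)=\frac{g(X_i,\theta_0+h/\sqrt n)}{\sqrt n},\qquad D_i(h)=\frac{\partial\xi_i(h)}{\partial h^T},\qquad M_i=\sup_h\|D_i(h)\| .
\]
Write $\hat h=\sqrt n(\hat\theta-\theta_0)$, $\hat t=\sqrt n\,t(\hat\theta)$, $\hat u_i=\hat t^T\xi_i(\hat h)$ and $\hat w_i=1/(1+\hat u_i)$. Let $\Pi$ be the projection on the range of $\Gamma$. The departure from a linear model with fixed Jacobian is measured by
\[
\delta=\sup_h\bigg\{\Big\|\sum_{i=1}^nD_i(h)-\Gamma\Big\|+\Big(\sum_{i=1}^n\|\xi_i(h)-\xi_i\|^2\Big)^{1/2}+y\sum_B\|\xi_i(h)\|M_i\bigg\}+y^2\max_JM_j ,
\]
where an empty maximum is zero.

\begin{lemma}\label{L4}
Assume i). For large $n$, on $\cG\cap\{y^2\delta\le1\}$, $\hat t$ exists, $\|\hat t\|\le20y$ and $\sum_J\hat w_j\le44y^2$. With $\eta=R+y\delta(y+\|\hat h\|)$,
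\begin{align}
\Sn&=\|t_0-\hat t\|^2+2\sum_Jw_j\phi(\hat w_j/w_j)+O(\eta),\label{e1}\\
\hat t&=W+\Gamma\hat h+\sum_J\hat w_j\xi_j+O(\eta/y),\label{e2}\\
\sum_J\hat w_j&\le k+\hat t^T(W-\hat t)+C\eta.\label{e3}
\end{align}
If $\|\hat h\|<\rho$, then $\Pi\hat t=O(y\delta)$. If $k=0$, then
\begin{equation}\label{e4}
\Sn=\|\Pi W\|^2+O(R+y^2\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $d_i=\xi_i(\hat h)-\xi_i$, so that $\sum\|d_i\|^2\le\delta^2\le y^{-4}$. For large $n$ we then have $\|\xi_i(\hat h)\|\le1/(50y)$ on $B$, and $\sum_B\xi_i(\hat h)\xi_i(\hat h)^T\ge I/2$. The $\xi_i(\hat h)$ span $\R^r$ and $\ell(\hat\theta)\le21y^2<\infty$, so the origin is interior to their convex hull. Thus $\hat t$ exists. By the implicit function theorem, $\ell$ is differentiable in $h$ at $\hat h$, with gradient $\sum_{i=1}^n\hat w_iD_i(\hat h)^T\hat t$.

Since $\sum_{i=1}^n\hat w_i\hat u_i=0$, we have
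\[
\ell(\hat\theta)=\sum_{i=1}^n\kappa(\hat u_i),\qquad\kappa(u)=\log(1+u)-\frac{u}{1+u}.
\]
The function $\kappa$ is non-negative, increases as $u$ moves away from $0$, and is at least $2u^2/9$ for $|u|\le1/2$. If $\|\hat t\|>20y$, shrinking $\hat t$ to length $20y$ would give $\ell(\hat\theta)\ge400y^2/9$, which is impossible. Also $\kappa(\hat u_j)=\hat w_j-1-\log\hat w_j\ge\hat w_j/2-1$, whence $\sum_J\hat w_j\le44y^2$.

These bounds and the definition of $\delta$ give $\sup_h\|\sum_{i=1}^n\hat w_iD_i(h)-\Gamma\|\le C\delta$. Consequently the gradient of $\ell$ at $\hat h$ is $\Gamma^T\hat t+O(y\delta)$, and
\begin{equation}\label{dd}
\sum_{i=1}^n\hat w_id_i=\Gamma\hat h+O(\delta\|\hat h\|),\qquad\sum_J\hat w_j\|d_j\|\le C\delta\|\hat h\| .
\end{equation}

We have $\sum_B(|u_i|^3+|\hat u_i|^3)\le C\eta$. For $i\in B$,
\[
2w_i\phi(\hat w_i/w_i)=\{(t_0-\hat t)^T\xi_i-\hat t^Td_i\}^2+O(|u_i|^3+|\hat u_i|^3).
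\]
Summation and the Cauchy--Schwarz inequality give (\ref{e1}). In the same way, $\hat w_i=1-\hat u_i+O(\hat u_i^2)$ gives $\sum_B\hat w_i\xi_i=W-\hat t+O(\eta/y)$. Together with $\sum_{i=1}^n\hat w_i(\xi_i+d_i)=0$ and (\ref{dd}), this proves (\ref{e2}). Next,
\[
\sum_J\hat w_j-k=-\hat t^T\sum_J\hat w_j(\xi_j+d_j)=\hat t^T(W-\hat t)+\hat t^T\Gamma\hat h+O(\eta).
\]
Because $\hat h$ minimizes $\ell$ over a ball about $0$, its inner product with the gradient is at most zero. So $\hat t^T\Gamma\hat h\le C\eta$, which proves (\ref{e3}). If $\|\hat h\|<\rho$, the gradient vanishes, and $\Pi\hat t=O(y\delta)$.

Finally, let $k=0$. By (\ref{e2}), $\|\Gamma\hat h\|\le Cy+C\delta\|\hat h\|$, so $\|\hat h\|\le Cy<\rho$. Projecting (\ref{e2}) by $I-\Pi$ now gives $\hat t=(I-\Pi)W+O(\eta/y)$. Hence $t_0-\hat t=\Pi W+O(\eta/y)$, and (\ref{e4}) follows from (\ref{e1}).
\end{proof}

When $r=p$ we have $\hat t=0$ and $\hat w_i=1$. The same Taylor expansion shows that (\ref{e1}) then holds on $\cG$, with $\eta=R$.

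\subsection{A zone common to all divergences}

\begin{theorem}\label{thA}
Let $r\ge p$ and assume i)--iv). For every $\phi\in\Phi$ and every $c\in(0,1)$, $c\log n$ is a zone for $\Sn$.
\end{theorem}

\begin{proof}
The case $r=p$ is covered by Theorem \ref{thC}(a) below, so let $r>p$. Take $q=3$ and $y^2=c\log n$. Let $U=U(X)\ge1$ be a common integrable envelope for ii)--iv).

Landau's interpolation argument shows that the Jacobian has more than the one moment assumed in iii). On a smaller neighbourhood, Taylor's formula with a small step $s$ gives $\|G\|\le C(U^{1/3}/s+sU)$. Taking $s$ proportional to $U^{-1/3}$, we get $\|G\|\le CU^{2/3}$. Fix $\varepsilon\in(0,1)$ and put $V=U^{(2+\varepsilon)/3}$. Then
\begin{align}
\|g(X,\theta)-g(X,\theta')\|^2+\|G(X,\theta)-G(X,\theta')\|
&\le CU^{2/3}\min(1,U^{1/3}\|\theta-\theta'\|)\nonumber\\
&\le CV\|\theta-\theta'\|^\varepsilon.\label{hold}
\end{align}
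Let $\cD$ be the event
\[
\sum_{i=1}^nV(X_i)\le2nEV,\qquad\Big\|\sum_{i=1}^nD_i(0)-\Gamma\Big\|\le n^{-\varepsilon/6}.
\]
The inequality of von Bahr and Esseen (1965) states that $E|\sum Z_i|^s\le2\sum E|Z_i|^s$ for independent centred variables and $1\le s\le2$. Used with $s=3/(2+\varepsilon)$ and with $s=3/2$, it gives
\[
P(\cD^c)=O(n^{1-3/(2+\varepsilon)}+n^{-1/2+\varepsilon/4}).
\]
Since $c<1$, this is $o(H_p(y^2))$ when $\varepsilon$ is small.

On $\cD$ we have $\max_i\sup_h\|\xi_i(h)\|\le Cn^{1/(2+\varepsilon)-1/2}\le Cn^{-\varepsilon/6}$ and $\sum M_i\le C$. So $k=0$ for large $n$, and (\ref{hold}) gives $\delta\le Cyn^{-\varepsilon/6}$. By (\ref{e4}), $|\Sn-\|\Pi W\|^2|\le CR+o(1)$ on $\cG\cap\cD$. Lemma \ref{L2}(b), applied conditionally on $k=0$, completes the proof.
\end{proof}

\begin{remark}\label{glob}\upshape
Suppose in addition that $\Theta$ is compact and convex, that ii)--iv) hold on a neighbourhood of $\Theta$, and that $\theta_0$ is the only zero of $Eg(X,\theta)$. Then Theorem \ref{thA} also holds for the global minimizer of $\ell$. Indeed, $\|Eg(X,\theta)\|\ge2c_1\|\theta-\theta_0\|$ for some $c_1>0$. By (\ref{hold}) and the von Bahr--Esseen inequality on a finite net, the sample mean of $G$ is within $c_1$ of its expectation throughout $\Theta$, outside an event of probability $o(H_p(y^2))$. On $\cG\cap\cD$ it follows that $\|\sum\xi_i(h)\|\ge c_1\rho-2y$ whenever $\|h\|>\rho$. Taking $t$ of length $y$ in the direction of this sum gives $\ell\ge y(c_1\rho-2y)-Cy^2>\ell(\theta_0)$. So the global minimizer lies in the ball used to define $\hat\theta$.
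\end{remark}

\subsection{Polynomial zones in over-identified models}

In a polynomial zone, the event $k\ge1$ can be far more likely than the tail event under study, so it cannot be discarded. We show instead that it changes the conditional tail by an integrable factor.

\begin{theorem}\label{thB}
Let $r>p$. Assume i), v) and $E\|g(X,\theta_0)\|^q<\infty$ for some $q>2$. Let $\phi\in\Phi$ satisfy $\phi(u)\le|u-1|$ for all $u>0$, and let $x_n=o(n^{1/3})$. Then $x_n$ is a zone for $\Sn$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\min(a,b)<1$ and $x_n=O(n^{1-2/q})$;
\item[(b)] $a=b=1$ and $x_n=O(n^{(q-2)/(q+1)})$.
\end{enumerate}
Thus every $x_n=o(n^{1/3})$ is a zone under three moments in case (a), and under $7/2$ moments in case (b).
\end{theorem}

\begin{proof}
We may assume $x_n\to\infty$, and take $y^2=x_n$. Let $\cD$ now be the event
\[
\max_iM(X_i)\le n^{1/3},\qquad\sum_{i=1}^nM(X_i)^2\le2nEM^2,\qquad\Big\|\sum_{i=1}^nD_i(0)-\Gamma\Big\|\le n^{-1/3}.
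\]
Use a union bound for the first condition, and Bernstein's inequality for $\min(M^2,n^{2/3})$ and for the entries of $G$. This gives $P(\cD^c)\le Ce^{-cn^{1/3}}=o(H_p(y^2))$.

On $\cG\cap\cD$ we have $(\sum M_i^2)^{1/2}\le Cn^{-1/2}$ and $\max M_i\le n^{-2/3}$. Hence
\[
\delta\le C(n^{-1/3}+\rho n^{-1/2}+yn^{-1/2}+y^2n^{-2/3})\le Cn^{-1/3},
\]
and $\eta\le R+o(1)$. By (\ref{e4}) and Lemma \ref{L2}(b), $P(\Sn>x,\,k=0)\sim H_p(x)$ uniformly in $0\le x\le y^2$. Since $P(k\ge1)\to0$, it remains to prove
\begin{equation}\label{goal}
P(\{\Sn>x,\ k\ge1\}\cap\cG\cap\cD)=o(H_p(x))\quad\text{uniformly in }4\le x\le y^2 .
\end{equation}

\emph{Step 1: a deterministic bound.} Work on the event in (\ref{goal}). Put $v=W-t_0-\hat t$ and
\[
\alpha=t_0^T(W-t_0)+C_0(k+R),\qquad\beta=\hat t^T(W-\hat t)+C_0(k+R).
\]
By (\ref{null}) and (\ref{e3}), we can choose $C_0$ so that $0\le\sum_Jw_j\le\alpha$ and $0\le\sum_J\hat w_j\le\beta$. Expanding the squares gives
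\begin{equation}\label{id}
\|t_0-\hat t\|^2+2\alpha+2\beta=\|W\|^2-\|v\|^2+4C_0(k+R),\qquad\alpha-\beta=(t_0-\hat t)^Tv .
\end{equation}
By (\ref{conv}), $w_j\phi(\hat w_j/w_j)\le aw_j+b\hat w_j$. So (\ref{e1}) and (\ref{id}) give
\begin{equation}\label{key}
\Sn\le\|W\|^2-\|v\|^2-2(1-a)\alpha-2(1-b)\beta+C(k+R).
\end{equation}
Adding the expansions of $t_0$ and $\hat t$ in (\ref{null}) and (\ref{e2}), we also find
\begin{equation}\label{where}
W=-v-\Gamma\hat h-\sum_J(w_j+\hat w_j)\xi_j+O((k+R)/y).
\end{equation}

\emph{Step 2: case (b).} Let $L$ be spanned by the range of $\Gamma$ and the $\xi_j$, $j\in J$, so that $\dim L\le p+k$. By (\ref{where}), $\|v\|^2\ge\|W-\Pi_LW\|^2-C(k+R)$. Hence $\Sn\le\|\Pi_LW\|^2+C(k+R)$. By Lemma \ref{L2}(b) and (\ref{H}), the event in (\ref{goal}) has conditional probability at most $(Cy)^kH_p(x)$, given the large observations. In case (b), $y\pi_n=O(1)$, so
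\[
E[(Cy)^k;\ k\ge1]\le\exp\{CynP(1\in J)\}-1\to0 .
\]

\emph{Step 3: case (a).} Let $\sigma=\lceil\|v\|^2+\min(\alpha,\beta)+k+R\rceil$, an integer with $k\le\sigma\le Cy^2$. Since $\min(a,b)<1$, (\ref{key}) implies
\begin{equation}\label{pen}
\|W\|^2+C(k+R)>x+2c\sigma
\end{equation}
for some $c>0$. We take $c$ so small that $c\sigma\le y^2$. The second identity in (\ref{id}) gives $\alpha+\beta\le2\min(\alpha,\beta)+30y\|v\|\le Cy\sigma$. So, by (\ref{where}), $W$ belongs to
\[
\mathcal W_\sigma=\Gamma\R^p+C\sigma(\mathcal Z+\mathcal B),\qquad\mathcal Z=\Big\{\sum_Jc_j\xi_j:\ |c_j|\le y\Big\},
\]
where $\mathcal B$ is the unit ball. Put $z=\sqrt x$, and let $u^*$ be the direction of $W$ (any unit vector if $W=0$). The set $\mathcal W_\sigma$ is convex and contains $0$, and $\|W\|\ge z-C\sigma$ by (\ref{pen}). After enlarging the constant in $\mathcal W_\sigma$, we therefore have $zu^*\in\mathcal W_\sigma$.

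We now count the possible directions. Let $N=\prod_J(1+y\|\xi_j\|)\le e^\Lambda$. The set $\mathcal Z$ lies in the ball of radius $N$. Adding $1$-nets of its $k$ generating segments shows that it is covered by at most $N$ balls of radius $k\le\sigma$. Consider the points of $\mathcal W_\sigma$ with norm $z$. Their components orthogonal to $\Gamma\R^p$ have norm at most $C\sigma N$ and are covered by $C\sigma^{2r}N$ unit balls. Their components in $\Gamma\R^p$ have norm in $[z-C\sigma N,z]$, and are covered by $C\sigma Nz^{p-1}$ unit balls.

Hence, for each value of $\sigma$, there is a set of at most $C\sigma^{2r+1}e^{2\Lambda}z^{p-1}$ unit vectors, determined by $x$ and the large observations, which contains some $u$ with $\|u-u^*\|\le1/z$. For this $u$ we have $(u^TW)^2\ge(1-1/x)\|W\|^2$, and (\ref{pen}) gives
\[
(u^TW)^2+CR>x-1+c\sigma-Ck .
\]
For fixed $u$ and $\sigma$, Lemma \ref{L2}(b) and (\ref{H}) bound the conditional probability of this inequality by $Ce^{Ck-c\sigma/2}H_1(x)$. Sum over $u$ and $\sigma$, and use $z^{p-1}H_1(x)\le CH_p(x)$. The event in (\ref{goal}) thus has conditional probability at most $Ce^{2\Lambda+Ck}H_p(x)$. Since $q>2$, (\ref{big}) proves (\ref{goal}).
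\end{proof}

\subsection{Just-identified models}

When $r=p$, no smoothness of $g$ is needed, and the zone can extend beyond $n^{1/3}$.

\begin{theorem}\label{thC}
Let $r=p$, let $S_{11}$ be positive definite, and let $E\|g(X,\theta_0)\|^q<\infty$ for some $q>2$. Let $\phi\in\Phi$.
\begin{enumerate}
\item[(a)] The sequence $c\log n$ is a zone for $0<c<q-2$.
\item[(b)] If $\gamma<q$ and $1<a<\infty$, then $c\log n$ is a zone for $0<c<(q-2)(1-1/a)^{-2}$.
\item[(c)] Let $\gamma<q$ and $a\le1$. Let $\nu\ge3$ be such that $\phi(u)-\phi_0(u)=O(|u-1|^\nu)$ as $u\to1$; the value $\nu=3$ is always allowed. Then $x_n$ is a zone if $x_n=O(n^{1-2/q})$ and $x_n=o(n^{1-2/\nu})$.
\end{enumerate}
In particular, every $x_n=O(n^{1-2/q})$ is a zone for the EL ratio statistic.
\end{theorem}

\begin{proof}
Let $y^2$ be the proposed zone, which we may assume tends to infinity. In (a) and (b), (\ref{null}) and (\ref{e1}) give $\Sn=\|W\|^2+O(R)$ on $\cG\cap\{k=0\}$. So $P(\Sn>x,\,k=0)\sim H_p(x)$ by Lemma \ref{L2}(b). In (a), $P(k\ge1)=o(\pi_n)=o(H_p(y^2))$, which finishes that case.

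For (b) and (c), choose $\gamma'\in(\gamma,q)$. For $j\in J$, use (\ref{conv}) if $w_j\ge1$ and the definition of $\gamma$ if $w_j<1$. On $\cG$ this gives
\begin{equation}\label{out}
\sum_Jw_j\phi(1/w_j)\le\max(a,1)\sum_J(w_j-1)+\gamma'\Lambda+Ck .
\end{equation}

(b) Let $K=a^2/(2a-1)$. The maximum over $t$ of $\|t\|^2+2at^T(W-t)$ is $K\|W\|^2$. So (\ref{null}), (\ref{e1}) and (\ref{out}) give
\[
\Sn\le K\|W\|^2+CR+2\gamma'\Lambda+Ck .
\]
By Lemma \ref{L2}(b) and (\ref{H}), the conditional probability of $\{\Sn>x\}\cap\cG$ is at most $Ce^{q\Lambda+Ck}H_p(x/K)$. By (\ref{big}), the event $k\ge1$ therefore contributes at most $o(\pi_n)n^{c(1-1/K)/2}H_p(x)$. This is $o(H_p(x))$, because $1-1/K=(1-1/a)^2$.

(c) Put $\Delta=\sum_B\|y\xi_i\|^\nu$. We have $w_i\phi_0(1/w_i)=\log(1+u_i)-w_iu_i$ and $\sum_Bw_iu_i=\sum_J(w_j-1)$. Hence, on $\cG$,
\[
2\sum_Bw_i\phi(1/w_i)=2f(t_0)-2\sum_J(w_j-1)+O(\Delta).
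\]
For $k=0$ this says $\Sn=Q+O(\Delta)$. For $k\ge1$, together with (\ref{out}), it gives $\Sn\le Q+C\Delta+2\gamma'\Lambda+Ck$. By Lemma \ref{L2}(a), the first case contributes $(1+o(1))H_p(x)$. The second has conditional probability at most $Ce^{q\Lambda+Ck}H_p(x)$, and (\ref{big}) completes the proof.
\end{proof}

\section{Sharpness of the zones}\label{s5}

Let $e_1,e_2$ be the coordinate vectors. By the \emph{location model} we mean $g(Y,\theta)=Y-\theta e_1$, with $p=1$, $\theta_0=0$ and $Y\in\R^r$, $r\in\{1,2\}$. It satisfies v). For $q>2$, let $F_q$ be a spherically symmetric law with covariance $I$ whose density is of exact order $\|v\|^{-q-r}(\log\|v\|)^{-2}$ at infinity. It has a finite $q$th moment. We use the convention $1/\infty=0$.

\begin{theorem}\label{thD}
Let $\phi\in\Phi$ and $q>2$.
\begin{enumerate}
\item[(a)] In the location model with law $F_q$, let $\mu=a$ if $r=1$ and $\mu=\max(a,b)$ if $r=2$. If $\mu>1$ and $c>(q-2)(1-1/\mu)^{-2}$, then
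\[
P(\Sn>c\log n)/H_1(c\log n)\to\infty .
\]
\item[(b)] In the same model with $r=1$, this ratio is unbounded if $\gamma>q$ and $c>(q-2)/(1-q/\gamma)$.
\item[(c)] If $x_n/n^{1-2/q}\to\infty$, there is a law with finite $q$th moment for which $x_n$ is not a zone for $S_n^{\phi_0}$ in the location model with $r=1$.
\item[(d)] There is a model with $r=2$ and $p=1$ that satisfies i)--iv), in which $30\log n$ is not a zone for any $\phi\in\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record a lower bound. In the setting of Lemma \ref{L2}(b), let $\zeta$ be spherically symmetric in $\R^r$, $r\le2$. Fix $\bar W$ with $1\le\|\bar W\|^2<2$, and put $x_1=y^2\|\bar W\|^2$. By that lemma, the event $\{\|W\|^2-R>x_1,\ \|W\|^2\le x_1+1\}$ has probability of order $H_r(x_1)$. The direction of $W$ is uniform and independent of $(\|W\|,R)$. Therefore
\begin{equation}\label{low}
P(\|W/y-\bar W\|\le C/y,\ R\le1)\ge\exp\{-y^2\|\bar W\|^2/2+o(y^2)\}.
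\end{equation}

(a) The supremum of $\tau^2+2\mu\tau(1-\tau)$ over $\tau\in(0,1)$ is $\mu^2/(2\mu-1)$, read as $\infty$ if $\mu=\infty$. So we can choose $\tau,\varepsilon\in(0,1)$ and $K\in(1,\infty)$ with
\[
\tau^2+2\mu\tau(1-\tau)>K,\qquad c\{1-(1+\varepsilon^2)/K\}>q-2 .
\]
Let $y^2=(c/K)\log n$. If $\mu=a$, put $\bar W=e_1$ and $\bar\xi=-e_1/\tau$. Otherwise put $\bar W=\varepsilon e_1+e_2$ and $\bar\xi=(e_1/\varepsilon-e_2)/(1-\tau)$.

Consider the event that $k=1$, that the large observation satisfies $\|y\xi_j-\bar\xi\|\le1/y$, and that the event in (\ref{low}) occurs. Its probability is at least $n^{1-q/2-c(1+\varepsilon^2)/(2K)+o(1)}$, which is of larger order than $H_1(c\log n)$. It suffices to show that $\Sn>Ky^2$ on this event for large $n$.

The event lies in $\cG$. By (\ref{null}), $w_j=O(y^2)$ and
\[
t_0/y=\bar W+(w_j/y^2)\bar\xi+o(1),\qquad(w_j/y^2)(1+t_0^T\xi_j)=y^{-2},
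\]
where both factors in the last product are positive. In the limit these are the Kuhn--Tucker conditions for projecting $\bar W$ on the half-space $\{t:1+t^T\bar\xi\ge0\}$. So $t_0/y$ tends to that projection, and $w_j/y^2$ tends to its multiplier.

If $r=2$, then $\delta=O(n^{-1/3})$, and (\ref{e2}) gives $\hat h=O(y)$. Hence the first coordinate of $\hat t$ is $o(1)$. The same argument, applied to the second coordinate of (\ref{e2}), shows that $\hat t/y$ tends to the projection of $\bar W$ on the part of the second axis lying in that half-space. The limits are
\[
\begin{array}{lllll}
\mu=a: & t_0/y\to\tau e_1, & w_j/y^2\to\tau(1-\tau), & \hat t/y\to0, & \hat w_j\to1;\\
\text{otherwise:} & t_0/y\to\bar W, & w_j\to1, & \hat t/y\to(1-\tau)e_2, & \hat w_j/y^2\to\tau(1-\tau).
\end{array}
\]
In both cases (\ref{e1}) gives $\liminf\Sn/y^2\ge\tau^2+2\mu\tau(1-\tau)>K$, uniformly on the event.

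(b) Choose $\gamma'\in(q,\gamma)$ with $c(1-q/\gamma')>q-2$. Let $u\to\infty$ through values with $\phi(u)/u>\gamma'\log u$, and take $n=\lfloor u^{2\gamma'/c}\rfloor$ and $y=\log n$. The event
\[
k=1,\qquad\xi_j\in[2u,3u],\qquad W\in[1,2],\qquad R\le1
\]
has probability $n^{1-q/2-cq/(2\gamma')+o(1)}$, which is of larger order than $H_1(c\log n)$. It lies in $\cG$, and on it $t_0\ge1/2$ by (\ref{null}). So $1/w_j\ge u$. Since $\phi(s)/s$ is non-decreasing for $s\ge1$, we get $\Sn\ge2\phi(u)/u>c\log n$.

(c) We may decrease $x_n$ so that also $x_n=o(n)$. Take a rapidly increasing sequence $n_l$. Let $Y$ have mass $1/n_l$ at each of the points $\pm l(n_l/x_{n_l})^{1/2}$, $l\ge1$, with the remaining mass split equally between $\pm1$. If $n_l$ grows fast enough, $E|Y|^q<\infty$. Let $s^2=EY^2$.

Take $n=n_l$ and $y^2=x_n$. By rapid growth, $\log l\le y^2/2$ and the atoms with index below $l$ are not large. With probability bounded away from zero, $k=1$ and $y\xi_j=l/s$. The other observations satisfy (\ref{A}), by symmetry and $y^2=o(n)$. By Lemma \ref{L1} and symmetry, with conditional probability at least a constant times $\sqrt l\,H_1(y^2)$, we have $Q\ge y^2-\log l$ with maximizer $t^*\ge y/2$. Then, for large $l$,
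\[
S_n^{\phi_0}=2\ell(\theta_0)\ge Q+2\log\{1+l/(2s)\}>x_n .
\]

(d) Let $X=(Y,N)$, where $Y$ is uniform on the circle of radius $\sqrt2$, and $N$ is independent of $Y$ with $P(N=j)$ proportional to $j^{-3}$, $j\ge2$. Let $\vartheta\ge0$ be a smooth function with support in $[0.9,0.91]$ and maximum $1$. Define
\[
g(X,\theta)=Y-\theta e_1-\sqrt N\,\vartheta\big(\theta\sqrt{N/(20\log N)}\big)\,e_2,\qquad\theta_0=0 .
\]
Conditions i)--iv) hold, with envelope $CN^{3/2}$. Let $y^2=20\log n$. Consider the event that one $N_j$ equals $n$, that all the other $N_i$ are at most $n^{2/3}$, and that the event in (\ref{low}) occurs with $\bar W=e_2$. Its probability is at least $n^{-12+o(1)}$, whereas $H_1(30\log n)=n^{-15+o(1)}$.

On this event, for $|h|\le\rho$, we have $\xi_i(h)=\xi_i-he_1/n$ when $i\ne j$, and $\xi_j(h)=-\vartheta(h/y)e_2+O(n^{-1/2})$. For $\|t\|\le10y$,
\[
2\sum_{i\ne j}\log(1+t^T\xi_i(h))=2t^T(ye_2-he_1)-\|t\|^2+o(y^2),
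\]
and the $j$th logarithm is at most $\log(Cy)$. If $\vartheta(h/y)=0$, the choice $t=ye_2$ gives $2\ell\ge(1+o(1))y^2$. If $h/y\in[0.9,0.91]$, the objective is negative on $\|t\|=10y$, so by concavity its maximizer lies inside that ball. If moreover $\vartheta(h/y)=1$, positivity of $1+t^T\xi_j(h)$ forces $t^Te_2\le2$, and then $2\ell\le(0.91^2+o(1))y^2$. It follows that $\hat h/y\in[0.9,0.91]$ and
\[
\|\hat t\|^2\le2\sum_{i=1}^n\kappa(\hat u_i)+o(y^2)\le(0.91^2+o(1))y^2 .
\]
As in Lemma \ref{L4}, $\hat w_j=O(y^2)$. So the first coordinate of $\sum\hat w_i\xi_i(\hat h)=0$ gives $\hat t^Te_1=-\hat h+o(y)$, and hence $|\hat t^Te_2|\le0.14y$ for large $n$. Finally $t_0=ye_2+o(y)$, and the terms with $i\ne j$ give
\[
\Sn\ge\|t_0-\hat t\|^2+o(y^2)\ge(0.9^2+0.86^2+o(1))y^2>1.5y^2=30\log n .
\]
This proves (d).
\end{proof}

\begin{remark}\upshape
Parts (a) and (b) give the necessity in statements 2 and 3 of Section \ref{s1}. Part (a), with $q=3$ and $\mu=\infty$, shows that Theorem \ref{thA} fails for $c>1$. Part (d) shows that condition v) cannot be replaced by ii)--iv) in Theorem \ref{thB}, whichever $\phi$ is used.
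\end{remark}

\begin{remark}\upshape
For $r=p$, Theorems \ref{thC} and \ref{thD} identify the zones that $q$ moments guarantee for every power divergence:
\[
\begin{array}{ll}
\lambda=0: & x_n=O(n^{1-2/q});\\
-1<\lambda<0: & c\log n\ \text{ with }c<(q-2)/\lambda^2;\\
\lambda\le-1\text{ or }\lambda>0: & c\log n\ \text{ with }c<q-2 .
\end{array}
\]
Neither the order in the first line nor the bounds on $c$ can be increased. Every power divergence has $\max(a,b)\ge2$. So in over-identified models, with three moments, none of them is guaranteed a zone $c\log n$ with $c>4$, even under v).
\end{remark}

\section{Concluding remarks}\label{s6}

All empirical $\phi$-divergence statistics have the same limit in law. Under three moments they also share relative accuracy at levels down to $n^{-1/2+\varepsilon}$. At smaller levels the behaviour of $\phi$ at zero and infinity decides. Among the power divergences, only the likelihood ratio is guaranteed a polynomial zone when $r=p$, and none is in over-identified models. The negative exponential disparity is accurate at levels $\exp\{-o(n^{1/3})\}$ in both cases, under condition v) when $r>p$.

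Several questions remain. We have not proved that the polynomial zones of Theorem \ref{thB} are the longest possible, nor found the weakest substitute for v), nor extended that theorem to the global minimizer of $\ell$. The boundary case $\gamma=q$ is also open, as is the exact logarithmic constant for $-1<\lambda<0$ when $r>p$.

\end{document}
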